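# Exact Minimax Rates for Functional Coefficient Partially Linear Regression under Contracting Singular Designs

Claude

*Autonomous unpublished manuscript*

We study the functional coefficient partially linear model when the regressors are determined by the two smoothing variables. The design has finitely many groups, each with a constant regressor vector. In one group the smoothing variables coincide. In the others, one is an affine contraction of the other, with ranges that neither overlap nor fill the interval. For Hölder smoothness $s\ge1$, we characterize identification and find the exact order of the minimax risk at almost every point of every identified design. The univariate rate is attainable exactly when an $\ell_{2+1/s}$ leverage is below $1/2$. At $1/2$ a logarithmic factor is lost. Above $1/2$ the exponent is given by an explicit equation and can be any number in $(0,s/(2s+1))$. A weighted integral of local medians attains these rates when the errors have median zero and a density that is positive and Lipschitz near zero. With one regressor, the rates extend to smooth curved designs.

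## 1. Introduction

The functional coefficient partially linear regression model of Wong et al. [1] is

$$Y=a_0(X)+\sum_{j=1}^p a_j(U)Z_j+\varepsilon. \tag{1.1}$$

Feng, Zuo, and Liu [2] estimate its functions by integrating local least absolute deviation fits. For twice differentiable functions, their limit theorem gives an error of order $n^{-1/3}$, whereas the univariate rate is $n^{-2/5}$.

Their design assumptions are local. They require a positive density of $(X,U)$ near a point, and a positive definite $\Omega=E(\mathbf Z\mathbf Z^\top\mid X,U)$ there. Their variance formula also inverts $\operatorname{Cov}(\mathbf Z\mid X,U)$, which these assumptions allow to be singular. It is singular in their data example, where one regressor equals $U$. We ask how far such nondegeneracy conditions can be relaxed, and which rates remain possible.

Under joint density conditions, univariate rates are known for additive and varying coefficient models [3, 4] and for robust marginal integration [5, 6]. Wahl [7] works with a positive $L^2$ angle between the component spaces. See [8] for recent minimax theory under dependent additive designs. Our designs have no joint density, and they may have exact concurvity [9] in an infinite-dimensional space of continuous functions. Only smoothness then separates the components.

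For twice differentiable functions, the answer is as follows. Suppose $X=U$ and $\mathbf Z=z_0$ in group $0$. In group $i=1,\dots,k$, suppose $\mathbf Z=z_i$ and $X$ is an affine contraction of $U$ with ratio $\lambda_i$, where the ranges do not overlap and leave a gap. In an identified model, the rate $n^{-2/5}$ is attainable at almost every point if and only if

$$\min_{z_0^\top b=1}\sum_{i=1}^k|z_i^\top b|^{5/2}>1 .$$

This condition does not involve the contractions. At equality the minimax rate is $n^{-2/5}(\log n)^{3/5}$. Otherwise it is $n^{-1/\theta}$, where

$$\min_{z_0^\top b=1}\sum_{i=1}^k\lambda_i^{5-2\theta}|z_i^\top b|^{\theta}=1 .$$

Several ingredients come from earlier work.

- Following alternately horizontal and vertical paths through a support goes back to Diliberto and Straus [10]. It is used for identification with discrete instruments in [11, 12].
- The reduction of minimax risk to a modulus of continuity is due to Donoho and Liu [13]. Bin medians as robust pseudo-observations come from Brown, Cai, and Zhou [14].
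- For $p=1$, equations of the above type give the Besov exponents of self-similar functions [15]. The distortion estimates for curved designs are standard in thermodynamic formalism [16].

Our contribution is the sharp evaluation of the modulus when the paths branch and the regressors amplify or damp a perturbation at every step. We have not found the resulting rates or the threshold in the literature.

Section 2 gives the assumptions and the estimator, and Section 3 states the theory. Section 4 contains examples. Section 5 applies the theory to the assumptions of [2]. Proofs are in Section 6.

## 2. Least Absolute Deviation Estimate

We observe $n$ independent copies of $(Y,X,U,\mathbf Z)$ from (1.1). Fix $s\ge1$ and $\Lambda\ge3$, and put $d=\lceil s\rceil-1$. For $F$ on $[0,1]$, let $\|F\|_s$ be the largest of the sup norms of $F,\dots,F^{(d)}$ and the $(s-d)$-Hölder constant of $F^{(d)}$. Write $\mathbf a=(a_1,\dots,a_p)^\top$, $a=(a_0,\mathbf a)$, and $\|a\|_s=\max_j\|a_j\|_s$.

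**Assumptions**

1. Each observation belongs to one of the groups $0,\dots,k$, where $k\ge1$, with fixed positive probabilities. In group $i$, $U$ has a density on $[0,1]$ bounded above and away from zero, $X=f_i(U)$, and $\mathbf Z=z_i$.
2. $f_0(u)=u$. For $i\ge1$, the map $f_i:[0,1]\to[0,1]$ is affine with absolute slope $\lambda_i>0$. The intervals $f_i((0,1))$, $i\ge1$, are disjoint, and $\sum_{i\ge1}\lambda_i<1$.
3. The vectors $z_0,\dots,z_k$ are nonzero and span $\mathbb R^p$.
4. $\|a\|_s\le\Lambda$.
5. Given the group and $U$, the error has median zero and a density. On $[-1/\Lambda,1/\Lambda]$, this density is $\Lambda$-Lipschitz and lies between $1/\Lambda$ and $\Lambda$.

Both marginal densities are bounded above and away from zero. The errors need no moments, and their law may vary roughly with $U$. The group is almost surely determined by $(X,U)$. We treat $f_i,z_i,s,\Lambda$ as known.

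The regression function in group $i$ is

$$m_i=a_0\circ f_i+z_i^\top\mathbf a .$$

Put $Aa=(m_0,\dots,m_k)$. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]^{k+1}$.

### 2.1. Local Fits and Weighted Integration

Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal bins. For each group and each bin of $U$, compute the constant least absolute deviation fit, that is, the median response. Discard the last observation if the count is even, and use zero for an empty bin. Truncate the fits at $\pm(1+\sup|m_i(u)|)$, with the supremum taken over $i$, $u$, and Assumption (4). This gives step functions $\hat m=(\hat m_0,\dots,\hat m_k)$.

For fixed $j\in\{0,\dots,p\}$ and $u_0$, set

$$\tilde a_j(u_0)=\langle\chi,\hat m\rangle . \tag{2.1}$$

### 2.2. Selection of Weights

Choose the nonrandom weight $\chi$ to minimize, within a factor of two, the convex criterion

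$$\sup_{\|a\|_s\le1}|a_j(u_0)-\langle\chi,Aa\rangle|+n^{-1/2}\|\chi\| . \tag{2.2}$$

This requires neither the design densities nor the error densities.

## 3. Asymptotic Theory

Fix the design. Let $R_n$ be the minimax root mean squared error for $a_j(u_0)$ over Assumptions (4) and (5), among all estimators. Define

$$\Delta(\eta)=\sup\{|a_j(u_0)|:\ \|a\|_s\le1,\ \|Aa\|\le\eta\}.$$

Constants $c,C$, and those implicit in $\asymp$, may depend on the design and on $s,\Lambda,u_0$. The first result adapts the reduction of [13] to median regression.

**Theorem 3.1.** *Under Assumptions (1)–(5), $R_n\asymp\Delta(n^{-1/2})$, and (2.1) attains this order. The lower bound holds with known standard normal errors.*

Call the model *identified* if $\|a\|_s<\infty$ and $Aa=0$ imply $a=0$. For $\theta\ge1$, put

$$\Phi(\theta)=\min_{z_0^\top b=1}\sum_{i=1}^k\lambda_i^{2s+1-s\theta}|z_i^\top b|^\theta,\qquad M=\min_{z_0^\top b=1}\max_{i\ge1}\frac{|z_i^\top b|}{\lambda_i^s}. \tag{3.1}$$

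The minima exist by Assumption (3).

**Theorem 3.2.** *Under Assumptions (1)–(3), the model is identified if and only if $M>1$ and $A$ is injective on tuples of polynomials of degree at most $d$.*

For a word $\alpha=i_1\cdots i_N$ in the letters $1,\dots,k$, put $|\alpha|=N$ and $f_\alpha=f_{i_1}\circ\dots\circ f_{i_N}$. The empty word gives the identity. Let

$$G=(0,1)\setminus\bigcup_{i\ge1}f_i([0,1]),\qquad \mathcal G=\bigcup_\alpha f_\alpha(G).$$

The sets $f_\alpha(G)$ are disjoint, as one sees by cancelling common leftmost letters and using Assumption (2). Their lengths sum to one. Thus $\mathcal G$ is open and has full measure.

**Theorem 3.3.** *Suppose Assumptions (1)–(5) hold and the model is identified. Put $q=2+1/s$. For every $u_0\in\mathcal G$ and every $j=0,\dots,p$,*

$$R_n\asymp\begin{cases}
n^{-s/(2s+1)},&\Phi(q)>1,\\
n^{-s/(2s+1)}(\log n)^{(s+1)/(2s+1)},&\Phi(q)=1,\\
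n^{-1/\theta_*},&\Phi(q)<1,
\end{cases} \tag{3.2}$$

*where in the last case $\theta_*$ is the unique root of $\Phi(\theta)=1$ in $(q,\infty)$.*

*Remark 3.4.* The slopes disappear from $\Phi(q)$. The $\ell_q$ leverage of group $0$ is

$$H=\max_{b\ne0}\frac{|z_0^\top b|^q}{\sum_{i=0}^k|z_i^\top b|^q}=\frac1{1+\Phi(q)} .$$

The three cases of (3.2) are therefore $H<1/2$, $H=1/2$, and $H>1/2$. For $s=2$, the order $n^{-1/3}$ of [2] is attainable if and only if $\Phi(3)\ge1$.

With one regressor, linearity of the design is not needed.

**Theorem 3.5.** *Let $p=1$, keep $f_0(u)=u$, and replace Assumptions (2) and (3) by the following conditions.*

- *For $i\ge1$, $f_i:[0,1]\to[0,1]$ is $C^\infty$ with $0<|f_i'|<1$. The intervals $f_i((0,1))$ are disjoint, and $G\ne\emptyset$.*
- *In group $i$, $Z=z_i(U)$, where $z_i\in C^\infty[0,1]$ has no zeros.*

*Let $\Phi(\theta)$ be the spectral radius on $C[0,1]$ of*

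$$\mathcal L_\theta F=\sum_{i=1}^k|f_i'|^{2s+1-s\theta}\,|z_i/z_0|^\theta\,F\circ f_i .$$

*Then $\mathcal G$ has full measure. If the model is identified, (3.2) holds for $j=0,1$ and every $u_0\in\mathcal G$, and (2.1) attains it.*

*Remark 3.6.* We do not treat overlapping ranges, ranges that fill $[0,1]$, points outside $\mathcal G$, or curved designs with $p\ge2$.

## 4. Examples

*Example 4.1 (every exponent occurs).* Take $p=k=1$, $f_1(u)=u/2$, $z_0=1$, and $z_1=-2^{-\kappa}$. A polynomial null pair would satisfy $a_0(u/2)=z_1a_0(u)$, which forces $a_0=0$ because $z_1<0$. So the model is identified exactly when $\kappa<s$. The rate is univariate for $\kappa<0$ and has the logarithmic factor for $\kappa=0$. For $0<\kappa<s$ it is $n^{-(s-\kappa)/(2s+1)}$.

In the next two examples, $s=2$, $f_1(u)=u/3$, and $f_2(u)=(u+2)/3$.

*Example 4.2 (two binary regressors).* Take $z_0=(1,1)^\top$, $z_1=(1,0)^\top$, and $z_2=(0,1)^\top$. Then $M=9/2$ and $\Phi(\theta)=3^{2\theta-5}2^{1-\theta}$. No nonzero affine function satisfies $a_0=a_0\circ f_1+a_0\circ f_2$, so the model is identified. Its minimax rate is

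$$n^{-\log(9/2)/\log(243/2)}=n^{-0.3133\ldots},$$

which is slower than $n^{-1/3}$.

*Example 4.3 (concurvity at no cost).* Take $p=1$, $z_0=1$, and $z_1=z_2=0.9$. For any continuous $\beta$ with compact support in $G$, define $a_0\circ f_\alpha=0.9^{|\alpha|}\beta$ on $G$, $a_0=0$ off $\mathcal G$, and $a_1=-a_0$. This gives an infinite-dimensional space of continuous solutions of $Aa=0$, so the angle between the component spaces is zero. However, there is no nonzero polynomial solution, $M=8.1$, and $\Phi(5/2)=2(0.9)^{5/2}>1$. The minimax rate is therefore $n^{-2/5}$.

## 5. Application

The local assumptions of [2] do not determine the attainable rate, even when identification and regular marginals are added.

**Corollary 5.1.** *Let $s=2$, $p=1$, and $0<r<2/5$. There is a fixed design on $[0,1]^2$, with bounded $Z$ and independent standard normal errors, and a point $(x_0,u_0)$, such that:*

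1. *near $(x_0,u_0)$, the pair $(X,U)$ has a constant positive density and $\Omega=1$;*
2. *the marginal densities are bounded above and away from zero, and are constant near $x_0$ and $u_0$;*
3. *the model is identified;*
4. *over $C^2$ functions satisfying Assumption (4), the minimax rate for both $a_0(x_0)$ and $a_1(u_0)$ is $n^{-r}$.*

In this design, $\operatorname{Var}(Z\mid X,U)=0$, and the joint law has a singular part away from $(x_0,u_0)$.

## 6. Proofs of the Main Results

The words form a tree in which the children of $\alpha$ are $1\alpha,\dots,k\alpha$. Put $\mu_i=\lambda_i^{2s+1}$ and $\bar\mu=\sum_{i\ge1}\mu_i<1$. Let $\lambda_\alpha$ and $\mu_\alpha$ be the products along $\alpha$. We begin with four lemmas.

**Lemma 6.1.** *The function $\Phi(\theta)^{1/\theta}$ is continuous, is strictly increasing where positive, and tends to $M$ as $\theta\to\infty$.*

*Proof.* Write $N_\theta(y)=(\sum_i\mu_i|y_i|^\theta)^{1/\theta}$. Let $\theta<\tau\le\infty$ and $\sigma=1/\theta-1/\tau$. Monotonicity of $\ell_\theta$ norms and Hölder's inequality give

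$$(\min_i\mu_i)^\sigma N_\tau(y)\le N_\theta(y)\le\bar\mu^{\,\sigma}N_\tau(y). \tag{6.1}$$

Take $y_i=z_i^\top b/\lambda_i^s$ and minimize over $z_0^\top b=1$. ∎

The next inequality holds even at $\Phi(\theta)=1$. This is why the last line of (3.2) has no logarithmic factor.

**Lemma 6.2.** *Let $\theta>2$ and $\Phi(\theta)\ge1$. For $v_\alpha\in[-1,1]$ and $b_\alpha\in[-1,1]^p$, put*

$$r_\alpha^2=(v_\alpha-z_0^\top b_\alpha)^2+\sum_{i=1}^k(\lambda_i^sv_{i\alpha}-z_i^\top b_\alpha)^2 .$$

*Then $|v_\emptyset|^\theta+|b_\emptyset|^\theta\le C\sum_\alpha\mu_\alpha r_\alpha^2$.*

*Proof.* Put $\tau=2\theta-2>\theta$ and $\Psi(v)=|v|^\theta+|v|^\tau$. By Lemma 6.1, $\Phi(\tau)>1$.

For $b\in\mathbb R^p$, let $y_0=z_0^\top b$ and $y_i=z_i^\top b/\lambda_i^s$. By homogeneity, $\sum_{i\ge1}\mu_i|y_i|^\theta\ge|y_0|^\theta$. Also $\sum_{i\ge1}\mu_i|y_i|^\tau>|y_0|^\tau$ for $b\ne0$. This follows from $\Phi(\tau)>1$ if $y_0\neq0$, and from Assumption (3) if $y_0=0$. Compactness of the unit sphere gives

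$$\sum_{i\ge1}\mu_i\Psi(y_i)-\Psi(y_0)\ge c|b|^\tau . \tag{6.2}$$

Since $\Psi$ is $C^2$, on bounded sets we have

$$|\Psi(v)-\Psi(y)|\le C\big(|y|^{\theta-1}|v-y|+|v-y|^2\big).$$

Apply (6.2) to $b_\alpha$, and replace $y_0,y_i$ by $v_\alpha,v_{i\alpha}$. We obtain

$$\sum_{i\ge1}\mu_i\Psi(v_{i\alpha})-\Psi(v_\alpha)\ge c|b_\alpha|^{2\theta-2}-C|b_\alpha|^{\theta-1}r_\alpha-Cr_\alpha^2\ge-C'r_\alpha^2 . \tag{6.3}$$

Let $S_N=\sum_{|\alpha|=N}\mu_\alpha\Psi(v_\alpha)$. Then

$$S_N\le S_{N+1}+C'\sum_{|\alpha|=N}\mu_\alpha r_\alpha^2,\qquad S_N\le2\bar\mu^N\to0 .$$

Hence $S_0$ and $S_1$ are at most $C'\sum_\alpha\mu_\alpha r_\alpha^2$. Finally, Assumption (3) gives $|b_\emptyset|\le C(|v_\emptyset|+\sum_i|v_i|+r_\emptyset)$, and $r_\emptyset^\theta\le Cr_\emptyset^2$. ∎

**Lemma 6.3.** *Let $\theta>2$, $\Phi(\theta)\ge1$, and $u_0\in\mathcal G$. Suppose $A$ is injective on polynomial tuples of degree at most $d$. If $\|a\|_s\le1$ and $\|Aa\|\le\eta\le1$, there are $E_\nu\ge0$ with $\sum_\nu E_\nu\le C\eta^2$ such that*

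$$|a_j(u_0)|\le C\eta^{2/\theta}+C\sum_{\nu\ge0}2^{-\nu s}\min\big\{1,(2^{\nu(2s+1)}E_\nu)^{1/\theta}\big\}. \tag{6.4}$$

*Proof.* All polynomials below have degree at most $d$. Choose a word $\alpha_0$ and a compact interval $I\subset f_{\alpha_0}(G)$ with $u_0$ in its interior. Put $J=\bigcup_{i=0}^kf_i(I)$. The sets $f_\alpha(I)$ are disjoint, so each point lies in at most two sets $f_\alpha(J)$. Therefore

$$\sum_\alpha\lambda_\alpha\sum_{i=0}^k\int_J(m_i\circ f_\alpha)^2\le2\eta^2 . \tag{6.5}$$

*Step 1: test functions.* Let $\psi\in L^2(J)$ have norm one, be orthogonal to polynomials, and be supported in an interval of length $h\le1$. Define

$$(v_\alpha,-b_\alpha)=\lambda_\alpha^{-s}h^{-s-1/2}\int\psi\,(a\circ f_\alpha),\qquad E(\psi)=\sum_\alpha\lambda_\alpha\sum_{i=0}^k\Big(\int\psi\,(m_i\circ f_\alpha)\Big)^2 .$$

Taylor's theorem shows that all coordinates of $(v_\alpha,b_\alpha)$ lie in $[-1,1]$. Substitution gives $\sum_\alpha\mu_\alpha r_\alpha^2=h^{-2s-1}E(\psi)$. By Lemma 6.2, for every $j$,

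$$\Big|\int\psi a_j\Big|\le Ch^{s+1/2}\min\big\{1,(h^{-2s-1}E(\psi))^{1/\theta}\big\}. \tag{6.6}$$

By (6.5) and Bessel's inequality, the values $E(\psi)$ over an orthonormal family sum to at most $2\eta^2$.

*Step 2: the polynomial part.* Let $P_j$ be the $L^2(J)$ projection of $a_j$ onto polynomials. Taking $h=1$ in (6.6) gives $\|a_j-P_j\|_{L^2(J)}\le C\eta^{2/\theta}$. Since $f_i(I)\subset J$, each component of $AP$ has $L^2(I)$ norm at most $C\eta^{2/\theta}$.

The components of $AP$ are polynomials, so $P\mapsto(AP)|_I$ is an injective map on a finite-dimensional space. Hence the coefficients of $P$ are $O(\eta^{2/\theta})$, and

$$\|a_j\|_{L^2(I)}\le C\eta^{2/\theta}. \tag{6.7}$$

*Step 3: point evaluation.* Let $I=I_0\supset I_1\supset\cdots$ be successive closed halves containing $u_0$. Let $K_\nu$ be the polynomial on $I_\nu$, extended by zero, for which $\int K_\nu P=P(u_0)$ for all polynomials $P$. By scaling, $\|K_\nu\|_2\le C2^{\nu/2}$.

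The difference $D_\nu=K_{\nu+1}-K_\nu$ is supported in $I_\nu$, is orthogonal to polynomials, and is a polynomial on $I_{\nu+1}$. The $D_\nu$ are therefore mutually orthogonal. By continuity of $a_j$,

$$a_j(u_0)=\int K_0a_j+\sum_{\nu\ge0}\int D_\nu a_j . \tag{6.8}$$

Apply (6.7) to the first term. For each nonzero $D_\nu$, apply (6.6) to $\psi_\nu=D_\nu/\|D_\nu\|_2$ with $h_\nu=|I_\nu|$, and put $E_\nu=E(\psi_\nu)$. ∎

For the lower bounds, we copy a bump down the tree so that it cancels in every regression function. Each branch stops just before it would violate the smoothness bound.

Call vectors $b_\alpha\in\mathbb R^p$ *compatible* if

$$\lambda_i^s\,z_0^\top b_{i\alpha}=z_i^\top b_\alpha\quad\text{for all }\alpha\text{ and }i\ge1 . \tag{6.9}$$

Fix $x\in G$. Choose $\beta\in C^\infty(\mathbb R)$ with $\beta(0)=1$, supported in $[-c,c]$, where $[x-c,x+c]\subset G$. Put $\beta_\nu(y)=\beta(2^\nu(y-x))$.

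Given $\delta>0$ and positive integers $N,N_0$, let $\mathcal T_\nu$ consist of the words $\alpha$ with $|\alpha|<N_0$ such that $\delta2^{\nu s}|b_\gamma|\le1$ for $\gamma=\alpha$ and all its ancestors. Let $\partial\mathcal T_\nu$ consist of the words outside $\mathcal T_\nu$ whose parent is in $\mathcal T_\nu$. Define $a=0$ off $\mathcal G$, and

$$a\circ f_\alpha=\delta\lambda_\alpha^s\,(z_0^\top b_\alpha,-b_\alpha)\sum_{0\le\nu<N:\ \alpha\in\mathcal T_\nu}\beta_\nu\quad\text{on }G. \tag{6.10}$$

This is a finite sum of $C^\infty$ bumps.

**Lemma 6.4.** *For compatible vectors, uniformly in $\delta,N,N_0$,*

$$\|a\|_s\le C,\qquad\|Aa\|^2\le C\sum_{\nu<N}2^{-\nu(2s+1)}\sum_{\alpha\in\partial\mathcal T_\nu}\mu_\alpha .$$

*Proof.* The piece supported in $f_\alpha(G)$ has norm at most $C\sum_{\nu:\alpha\in\mathcal T_\nu}\delta2^{\nu s}|b_\alpha|$. This sum is geometric with terms at most one, so it is bounded. The pieces have disjoint supports, and a difference between two points involves at most two of them. Hence $\|a\|_s\le C$.

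Next, $m_0=0$. For $i\ge1$, (6.9) gives

$$m_i\circ f_\alpha=-\delta\lambda_\alpha^s(z_i^\top b_\alpha)\sum_{\nu<N:\ i\alpha\in\partial\mathcal T_\nu}\beta_\nu\quad\text{on }G .$$

In each term, $\delta|b_\alpha|\le2^{-\nu s}$. Since $|\int\beta_\nu\beta_{\nu'}|\le C2^{-\max(\nu,\nu')}$, Schur's test gives

$$\Big\|\sum_\nu c_\nu\beta_\nu\Big\|_2^2\le C\sum_\nu2^{-\nu}c_\nu^2 .$$

Integrate over $f_\alpha(G)$, use $\mu_\alpha\le C\mu_{i\alpha}$, and sum over $i$ and $\alpha$. ∎

*Proof of Theorem 3.1.* Put $\eta=n^{-1/2}$. Standard normal errors satisfy Assumption (5). If $\|a\|_s\le1$ and $\|Aa\|\le\eta$, the sample laws under $a$ and $0$ have Kullback–Leibler divergence at most $Cn\eta^2=C$. Every test between them then has an error probability of at least $e^{-C}/4$ [17, Theorem 2.2]. Hence $R_n\ge c\Delta(\eta)$.

For the upper bound, homogeneity gives

$$|a_j(u_0)|\le\Delta(\eta)\max\{\|a\|_s,\|Aa\|/\eta\}.$$

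By the Hahn–Banach theorem, this functional extends with the same bound from the graph of $A$ to the product space. Thus $a_j(u_0)=T(a)+\langle\chi,Aa\rangle$ for some $T$ and $\chi$ with $\|T\|+\eta\|\chi\|\le\Delta(\eta)$. So the infimum of (2.2) is at most $\Delta(\eta)$.

It remains to show that, for every $\chi$,

$$E\langle\chi,\hat m-Aa\rangle^2\le C\|\chi\|^2/n . \tag{6.11}$$

Condition on the group and bin of every observation. By Chernoff's bound, with probability at least $1-C/n$, all cells contain at least $c\sqrt n$ observations. On this event the medians are independent, with bias and variance $O(n^{-1/2})$ by the Appendix. The inner product then has mean $O(n^{-1/2}\|\chi\|)$ and variance at most

$$Cn^{-1/2}\sum_i\sum_{\text{bins }B}\Big(\int_B\chi_i\Big)^2\le C\|\chi\|^2/n .$$

Off this event, truncation bounds the inner product by $C\|\chi\|$. This proves (6.11). ∎

*Proof of Theorem 3.2.* Suppose both conditions hold. Lemma 6.1 gives $\theta>q$ with $\Phi(\theta)\ge1$. Lemma 6.3 with $\eta=0$ shows that a solution of $Aa=0$ vanishes on $\mathcal G$, and hence everywhere.

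The polynomial condition is clearly necessary. Suppose $M\le1$. Choose $b^*$ attaining $M$, and put $t_i=z_i^\top b^*/\lambda_i^s$. The vectors $b_\emptyset=b^*$, $b_{i\alpha}=t_ib_\alpha$ are compatible, and $|b_\alpha|\le|b^*|$. Take $N=1$ and $\delta=1/|b^*|$ in Lemma 6.4. Then

$$\|a\|_s\le C,\qquad a_0(x)=\delta,\qquad\|Aa\|^2\le C\bar\mu^{N_0}.$$

As $N_0\to\infty$, the Arzelà–Ascoli theorem yields a nonzero solution of $Aa=0$ with $\|a\|_s\le C$. ∎

*Proof of Theorem 3.3.* The root $\theta_*$ exists and is unique by Theorem 3.2 and Lemma 6.1. By Theorem 3.1, it suffices to show that as $\eta\to0$, in the three respective cases,

$$\Delta(\eta)\asymp\eta^{2/q},\qquad\Delta(\eta)\asymp\eta^{2/q}\log^{1-1/q}(1/\eta),\qquad\Delta(\eta)\asymp\eta^{2/\theta_*}. \tag{6.12}$$

*Upper bounds.* The $\nu$th summand of (6.4) is the smaller of $2^{-\nu s}$ and $2^{\nu s(q/\theta-1)}E_\nu^{1/\theta}$.

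If $\Phi(q)>1$, choose $\theta\in(2,q)$ with $\Phi(\theta)\ge1$. Splitting the sum at $2^\nu=\eta^{-2/(2s+1)}$ gives two geometric sums, each $O(\eta^{2/q})$.

If $\Phi(q)=1$, take $\theta=q$ and $N=\lceil\log_2(1/\eta)\rceil$. By Hölder's inequality, $\sum_{\nu<N}E_\nu^{1/q}\le CN^{1-1/q}\eta^{2/q}$. The remaining terms sum to $O(\eta)$.

If $\Phi(q)<1$, take $\theta=\theta_*>q$. The sum is bounded by $C\eta^{2/\theta_*}$ times a convergent geometric series.

*Lower bounds.* In the first case, let $a_j$ be a single bump at $u_0$ of width $h=\eta^{2/(2s+1)}$ and height $ch^s$. Set the other functions to zero.

In the other cases, take $\theta\ge q$ with $\Phi(\theta)=1$, and let $b^*$ attain this minimum. Write $u_0=f_{\alpha_0}(x)$ with $x\in G$. Choose $b_{\alpha_0}$ with all coordinates nonzero and $z_0^\top b_{\alpha_0}\ne0$. Since every $z_i$ is nonzero, (6.9) can be solved successively for the ancestors of $\alpha_0$. For every other word, put

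$$b_{i\alpha}=\lambda_i^{-s}(z_i^\top b_\alpha)\,b^* .$$

These vectors are compatible. For $|\alpha|>|\alpha_0|$, the vector $b_\alpha$ is a multiple of $b^*$, so

$$\sum_{i\ge1}\mu_{i\alpha}|b_{i\alpha}|^\theta=\mu_\alpha|b_\alpha|^\theta .$$

No word of $\partial\mathcal T_\nu$ is an ancestor of another. Replace each of its words longer than $\alpha_0$ by all its descendants of length $N_0$. The last identity then shows that

$$\sum_{\alpha\in\partial\mathcal T_\nu}\mu_\alpha|b_\alpha|^\theta\le C . \tag{6.13}$$

Every $\alpha\in\partial\mathcal T_\nu$ has length $N_0$ or satisfies $\delta2^{\nu s}|b_\alpha|>1$. Choose $N_0>|\alpha_0|$ with $\bar\mu^{N_0}\le\delta^\theta$. Then $\sum_{\partial\mathcal T_\nu}\mu_\alpha\le C(\delta2^{\nu s})^\theta$, and Lemma 6.4 gives

$$\|Aa\|^2\le C\delta^\theta\sum_{\nu<N}2^{\nu s(\theta-q)} .$$

If $\delta2^{Ns}$ is small, then $\alpha_0$ lies in every $\mathcal T_\nu$ with $\nu<N$. In that case $|a_j(u_0)|\ge cN\delta$ for every $j$.

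For $\theta>q$, take $N=1$ and $\delta=\eta^{2/\theta}$. For $\theta=q$, take

$$N=\Big\lfloor\frac{\log_2(1/\eta)}{2s+1}\Big\rfloor,\qquad\delta=(\eta^2/N)^{1/q}.$$

In both cases $\delta2^{Ns}\to0$ and $\|Aa\|\le C\eta$. Dividing $a$ by a constant proves (6.12). ∎

*Proof of Theorem 3.5.* The proof of Theorem 3.1 is unchanged, since the $m_i$ are still uniformly bounded and Lipschitz. We prove (6.12).

*Step 1: distortion.* Put $w_i=z_i/z_0$, $w_\emptyset=1$, and $w_{i\alpha}=(w_i\circ f_\alpha)w_\alpha$. Now define

$$\lambda_\alpha=|f_\alpha'(0)|,\quad\mu_\alpha=\lambda_\alpha^{2s+1},\quad t_\alpha=\frac{|w_\alpha(0)|}{\lambda_\alpha^s},\quad F_\alpha=\frac{f_\alpha-f_\alpha(0)}{f_\alpha'(0)},\quad W_\alpha=\frac{w_\alpha}{w_\alpha(0)} .$$

Let $\rho=\max_{i\ge1}\|f_i'\|_\infty<1$. The chain rule and induction on $r$ give $\|f_\alpha'\|_{C^r}\le C_r\rho^{|\alpha|}$. Passing to a child therefore changes $\log F_\alpha'$ and $\log W_\alpha$ by $O(\rho^{|\alpha|})$ in every $C^r$. These functions are thus uniformly bounded in $C^r$, and they converge along every infinite ray of the tree.

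In particular, $f_\alpha(G)$ occupies at least a fixed fraction of $f_\alpha([0,1])$, so $\mathcal G$ has full measure. Also $\sum_{|\alpha|=N}\mu_\alpha\le C\rho^{2sN}$.

Uniformly in $u$, we have $\mathcal L_\theta^N1(u)\asymp\sum_{|\alpha|=N}\mu_\alpha t_\alpha^\theta$. These sums are consequently multiplicative in $N$ up to constants, and Fekete's lemma gives

$$\mathcal L_\theta^N1\asymp\Phi(\theta)^N . \tag{6.14}$$

Apply (6.1) with weights $(\mu_\alpha)_{|\alpha|=N}$ and take $N$th roots. This shows that $\Phi(\theta)^{1/\theta}$ is continuous and strictly increasing.

*Step 2: lower bounds.* Define $\mathcal T_\nu$ with $t_\alpha$ in place of $|b_\alpha|$. Replace (6.10) by

$$a_0\circ f_\alpha=\delta w_\alpha\sum_{\nu<N:\ \alpha\in\mathcal T_\nu}\beta_\nu,\qquad a_1=-a_0/z_0 .$$

Each bump has norm at most $C\delta2^{\nu s}t_\alpha$. Moreover, $m_0=0$ and $m_i\circ f_\alpha=-\delta w_{i\alpha}\sum_{\nu:i\alpha\in\partial\mathcal T_\nu}\beta_\nu$ on $G$. Both estimates of Lemma 6.4 follow as before.

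If the $t_\alpha$ were bounded, the proof of Theorem 3.2 would contradict identification. So some word $\gamma$ has $|w_\gamma|/|f_\gamma'|^s\ge2$ everywhere. Then $\mathcal L_\theta^{|\gamma|}1\ge c2^\theta$, and $\Phi(\theta)>1$ for large $\theta$. This gives the root $\theta_*$ when $\Phi(q)<1$.

When $\Phi(\theta)=1$, (6.14) bounds $\mu_\alpha t_\alpha^\theta$ by a constant times the corresponding sum over the descendants of length $N_0$. This gives (6.13), and the same choices of $\delta$ and $N$ prove the lower bounds.

*Step 3: the tree inequality.* Let $\theta>2$, $\Phi(\theta)\ge1$, and $\tau=2\theta-2$. By (6.14), the function $\pi_\theta=\limsup_N\Phi(\theta)^{-N}\mathcal L_\theta^N1$ is bounded above and away from zero. It satisfies $\mathcal L_\theta\pi_\theta\ge\Phi(\theta)\pi_\theta$. Put

$$\Psi_\alpha(v)=\pi_\theta(f_\alpha(0))|v|^\theta+\pi_\tau(f_\alpha(0))|v|^\tau .$$

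In place of (6.2), we have

$$\sum_{i\ge1}\frac{\mu_{i\alpha}}{\mu_\alpha}\Psi_{i\alpha}\Big(\frac{t_{i\alpha}}{t_\alpha}v\Big)-\Psi_\alpha(v)\ge c|v|^\tau .$$

Fix a word $\gamma$, and suppose $|x_\alpha|\le C/t_\alpha$ on the subtree rooted at $\gamma$. Apply the Taylor estimate (6.3) with $v_\alpha=t_\alpha x_\alpha$, and telescope over that subtree. This gives

$$|x_\gamma|^\theta\le C_\gamma\sum_{\alpha,i}\mu_\alpha t_\alpha^2(x_{i\alpha}-x_\alpha)^2 . \tag{6.15}$$

*Step 4: an $L^2$ bound.* Let $\|a\|_s\le1$ and $\|Aa\|\le\eta\le1$. Put

$$e_i=m_i-w_im_0=a_0\circ f_i-w_ia_0,\qquad y_\alpha=\frac{a_0\circ f_\alpha}{w_\alpha},\qquad\|F\|_*^2=\sum_\gamma2^{-|\gamma|}\int_{f_\gamma(G)}F^2 .$$

Since $y_{i\alpha}-y_\alpha=(e_i\circ f_\alpha)/w_{i\alpha}$, a change of variables gives

$$\sum_{\alpha,i}\mu_\alpha t_\alpha^2\|y_{i\alpha}-y_\alpha\|_*^2\le C\sum_{\alpha,\gamma,i}2^{-|\gamma|}\int_{f_{\alpha\gamma}(G)}e_i^2\le C\eta^2 . \tag{6.16}$$

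Let $V_\alpha=\operatorname{span}\{F_\alpha^r/W_\alpha:0\le r\le d\}$. Taylor expansion of $a_0$ at $f_\alpha(0)$ places $y_\alpha$ within $C/t_\alpha$ of $V_\alpha$ in $\|\cdot\|_s$. By Step 1 and compactness, $\|\cdot\|_s$ and $\|\cdot\|_*$ are uniformly equivalent on these spaces. Hence

$$\operatorname{dist}_*(y_\alpha,V_\alpha)\le C/t_\alpha,\qquad\|y_\alpha\|_s\le C_1(1/t_\alpha+\|y_\alpha\|_*). \tag{6.17}$$

Along each ray $\xi$, the spaces $V_\alpha$ converge to a space $V_\xi$ of smooth functions. By finite dimension, $V=\bigcap_\xi V_\xi$ is already the intersection over a fixed finite set of rays. For this set, $\operatorname{dist}_*(\cdot,V)\le C\max_\xi\operatorname{dist}_*(\cdot,V_\xi)$.

The map $a_0\mapsto(e_i)$ is bounded in $\|\cdot\|_*$, and identification makes it injective on $V$. Therefore

$$\|a_0\|_*\le C(\operatorname{dist}_*(a_0,V)+\eta).$$

So either $\|a_0\|_*\le C\eta$, or one of the finitely many rays satisfies $\operatorname{dist}_*(a_0,V_\xi)\ge2c\|a_0\|_*$. In the second case, Step 1 gives a word $\gamma$ of fixed length on that ray such that $\operatorname{dist}_*(a_0,V_\alpha)\ge c\|a_0\|_*$ throughout its subtree. On this subtree,

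$$x_\alpha:=\big(c\|a_0\|_*-\|y_\alpha-a_0\|_*\big)_+\le\operatorname{dist}_*(y_\alpha,V_\alpha)\le C/t_\alpha .$$

By (6.15) and (6.16), $x_\gamma\le C\eta^{2/\theta}$ and $\|y_\gamma-a_0\|_*\le C\eta$. In both cases, $\|a_0\|_*\le C\eta^{2/\theta}$.

*Step 5: point evaluation.* With $\psi_\nu,h_\nu$ from Lemma 6.3, set

$$x_{\nu,\alpha}=\Big(h_\nu^{-s-1/2}\Big|\int\psi_\nu y_\alpha\Big|-C_1\|y_\alpha\|_*\Big)_+,\qquad E_\nu=h_\nu^{2s+1}\sum_{\alpha,i}\mu_\alpha t_\alpha^2(x_{\nu,i\alpha}-x_{\nu,\alpha})^2 .$$

By (6.17), $x_{\nu,\alpha}\le C_1/t_\alpha$. Bessel's inequality, (6.16), and $\sum_\nu h_\nu^{2s+1}<\infty$ give $\sum_\nu E_\nu\le C\eta^2$. Applying (6.15) at the empty word yields

$$\Big|\int D_\nu a_0\Big|\le Ch_\nu^s\Big(\|a_0\|_*+\min\{1,(h_\nu^{-2s-1}E_\nu)^{1/\theta}\}\Big).$$

Together with (6.8) and Step 4, this proves (6.4), and hence the upper bounds, for $a_0$.

Finally, $a_1=(m_0-a_0)/z_0$. Testing against $K_\nu$ gives $|m_0(u_0)|\le C(2^{\nu/2}\eta+2^{-\nu s})$, which is $O(\eta^{2/q})$ for the best $\nu$. The upper bounds therefore hold for $a_1$ as well. ∎

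*Proof of Corollary 5.1.* Take Example 4.1 with $\kappa=2-5r$ and $U$ uniform in both groups. Add a third group in which $Z=1$ and $(X,U)$ is uniform on $[0.62,0.68]\times[0.72,0.78]$. Give the groups equal probabilities, and let $(x_0,u_0)=(0.65,0.75)$. The rectangle meets neither line, so properties 1–3 hold.

Both $x_0$ and $u_0$ lie in $G=(1/2,1)$. Applying (2.1) to the first two groups gives the upper bound $Cn^{-r}$.

For the lower bound, use (6.10) with $N=1$, $x=3/4$, $b_\emptyset=1$, $\delta=n^{-r}$, and $\beta_0=1$ on $[0.6,0.9]$. The functions are $C^\infty$, and $a_0=\delta=-a_1$ on that interval. The regression function therefore vanishes on the added rectangle. The third group contributes nothing to the Kullback–Leibler divergence, so the two-point bound is $cn^{-r}$ for both targets. ∎

## Appendix

**Bias and variance of a bin median.** Consider a bin of group $i$ with an odd number $N\ge c\sqrt n$ of retained observations. Let $m$ be the value of $m_i$ at its midpoint. Since $s\ge1$, we have $m_i=m+O(n^{-1/2})$ on the bin.

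The responses in the bin have a common distribution function $F$ with $F(m)=1/2+O(n^{-1/2})$. For large $n$, Assumption (5) makes $F'$ Lipschitz and bounded above and away from zero on $|y-m|\le1/(2\Lambda)$. The truncated quantile function $Q$ therefore satisfies

$$Q(t)=m+Q'(1/2)(t-1/2)+O\big(n^{-1/2}+(t-1/2)^2\big),\qquad|Q'(1/2)|\le\Lambda .$$

This holds on a fixed neighborhood of $1/2$ by Taylor's theorem, and on the rest of $(0,1)$ by boundedness.

The truncated median is distributed as $Q(\zeta)$, where $\zeta$ is the median of $N$ independent uniform variables. Since $E\zeta=1/2$ and $\operatorname{Var}\zeta=1/(4N+8)$, its bias and variance are both $O(n^{-1/2})$.
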